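\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\mathbb E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Greedy purity estimation with repeated measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A greedy protocol for estimating the purity $r$ of a qubit chooses every measurement as if it were the last. It is known that such a protocol can stay on one axis forever, and then it is not even consistent. We prove that this failure disappears if each measurement is chosen for, and performed on, two copies (or any larger fixed number). For priors with density proportional to $(1-r^2)^{-\lambda}$, $\lambda<1/2$, which include the hard sphere prior of entanglement estimation, the average infidelity after $N$ copies is $O(1/N)$. For $N$ outside a set of logarithmic density zero, it equals the joint-measurement optimum $1/(2N)+o(1/N)$. If the figure of merit is the mean square error, the analogous statements hold for all $\lambda<1$, which includes the Bures prior. The protocol uses no preliminary tomography and no knowledge of $N$.
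\end{abstract}
\maketitle

An experimenter who receives copies of an unknown state one after another, and cannot store them, must keep deciding what to measure next. The simplest Bayesian rule is the greedy one: choose the measurement that would give the best estimate if the experiment ended right after it. For pure qubits, rules of this kind have been simulated and implemented with very good results~\cite{greedy}. This Letter studies what they can achieve when the state is mixed and only its purity is wanted.

We are thus given copies of $\rho=(\openone+v\cdot\sigma)/2$, where $v$ is an unknown point of the Bloch ball $\cal B$, and we wish to estimate $r=|v|$. The same task arises in estimating the entanglement of a pure two-qubit state~\cite{acin}. Bagan, Ballester, Mu\~noz-Tapia and Romero-Isart~\cite{bagan} showed that separable measurements on $N$ copies can match the best joint measurement asymptotically. Their protocol, modeled on~\cite{gm}, plans far ahead. It spends $N^\alpha$ copies, with $\alpha>1/2$, on finding the direction of $v$, and only then turns to the purity. They also observed that the greedy protocol never makes this investment. It keeps measuring along its first axis, and its fidelity does not tend to one.

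How much foresight does the joint-measurement bound require? Since more than $\sqrt N$ copies are invested in~\cite{bagan}, one might expect a horizon that grows with $N$. We show that a horizon of two copies is enough, for the priors specified below and for all $N$ outside a set of logarithmic density zero. By the observation just recalled, two cannot be reduced to one.

Later work has carried the two-stage idea to qudit spectra, minimax risks and general nuisance parameters~\cite{twostage}, and has studied how the cost of purity estimation grows with the dimension~\cite{lee}. Greedy Bayesian protocols have been compared numerically with optimal ones in~\cite{andre}. The closest theorems we know are those of Paninski and Kujala~\cite{kujala}, who showed that greedily maximizing the information about {\em all} parameters asymptotically minimizes the determinant of the posterior covariance, and of Fujiwara~\cite{fujiwara} on adaptive maximum likelihood. Those results concern situations in which every parameter is learned at the rate $N^{-1/2}$. An efficient purity measurement must learn the direction more slowly than that, and such asymptotically singular designs are known to behave irregularly~\cite{pazman}. The idea that a batch of observations can be valuable when a single one is not is familiar in decision theory~\cite{batch}. We are not aware of any earlier efficiency result for a protocol that is greedy for the purity.

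We first state the results. We then derive some estimates that hold for every posterior distribution, and use them to obtain the $1/N$ law. Next we show that the greedy protocol learns the direction well enough to reach the optimal constant. We finish with the mean square error and our conclusions.

As in~\cite{bagan}, we use the priors and the fidelity
\begin{equation}
d\rho\propto(1-r^2)^{-\lambda}\,d^3v\quad(\lambda<1),\qquad
f(r,R)=rR+\sqrt{1-r^2}\sqrt{1-R^2},
\label{prior}
\end{equation}
where $R$ is the estimate. The Bures prior is $\lambda=1/2$. The hard sphere prior, $\lambda=0$, describes one half of a Haar-random pure two-qubit state~\cite{zycz}. The symbols $\E$ and $\Pr$ refer to the joint law of $v$ and the outcomes. For a protocol using $N$ copies we write $F_N=\E f(r,R)$ and ${\rm MSE}_N=\E(R-r)^2$. All protocols, joint ones included, satisfy
\begin{equation}
\liminf_{N\to\infty}N(1-F_N)\ge\frac12,\qquad
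\liminf_{N\to\infty}N\,{\rm MSE}_N\ge\gamma\equiv\E(1-r^2)=\frac{2-2\lambda}{5-2\lambda}.
\label{joint}
\end{equation}
The first inequality is the joint-measurement bound of~\cite{bagan}. To obtain both, disclose the direction of $v$ to the observer. The candidate states then commute, and the task is to estimate the bias of a coin. The Bernstein--von Mises theorem~\cite{vdv} and Fatou's lemma give~(\ref{joint}).

Fix an integer $h$. One step of the {\em $h$-greedy protocol} consists in choosing a unit vector $m$ and measuring $m\cdot\sigma$ separately on each of the next $h$ copies. The vector $m$ is chosen to optimize the expected figure of merit of the Bayes estimate at the end of that step, given the outcomes so far. Ties are broken by an arbitrary rule. If $N$ is not a multiple of $h$, the leftover copies are ignored. We call a set $\cal N$ of positive integers {\em negligible} if it has logarithmic density zero, that is, if $\sum_{N\in{\cal N},\,N\le M}1/N=o(\ln M)$. Our results are the following.

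({\em i})~Let $h\ge2$ and $\lambda<1/2$. The $h$-greedy protocol for the fidelity has $1-F_N\le C/N$ for every $N\ge1$, where $C$ depends only on $h$ and $\lambda$.

({\em ii})~Under the same assumptions,
\begin{equation}
\sum_{N\le M}(1-F_N)=\Big[\frac12+o(1)\Big]\ln M,
\label{cumul}
\end{equation}
which by~(\ref{joint}) is optimal among all measurements. Moreover, as $N\to\infty$ outside a negligible set,
\begin{equation}
F_N=1-\frac1{2N}+o(N^{-1}).
\label{main}
\end{equation}

({\em iii})~Let $h\ge2$ and $\lambda<1$. For the $h$-greedy protocol for the mean square error, $N\,{\rm MSE}_N$ is bounded, and it tends to $\gamma$ outside a negligible set. With no values of $N$ excluded,
\begin{equation}
\limsup_{N\to\infty}N\,{\rm MSE}_N\le\gamma_h\equiv
\E\Big(\sqrt{1-r^2}+\frac{3}{r\sqrt{2h-2}}\Big)^2=\gamma+O(h^{-1/2}).
\label{allN}
\end{equation}

The condition $h\ge2$ cannot be dropped~\cite{bagan}, and we recall why. Let $h=1$, and suppose that all measurements so far were along the third axis. The posterior is then invariant under rotations about that axis. Given $r$, a measurement along $m$ has outcome probabilities $[1\pm m_3\E(v_3|r,{\rm past})]/2$, so it is a noisy version of one more measurement along the third axis. Never changing the axis is therefore greedy. This yields at best the exact value of $v_3$, which for the hard sphere prior gives $F_N\le\int_0^1[(1-t^3)^2+(1-t^2)^3]^{1/2}dt\approx0.961$ for all $N$.

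The main difficulty for $h\ge2$ can be described in advance. An angular uncertainty $\Theta$ in the direction adds about $\Theta^4$ to the infidelity, so~(\ref{main}) calls for $\Theta^2=o(N^{-1/2})$. The protocol is only obliged to attend to the direction when $\Theta^4$ is comparable to the rest of the error, that is, when $\Theta^2$ is of order $N^{-1/2}$. If it hovered at this borderline, it would have the right power law and the wrong constant. We will show that at most scales it does not hover there, because it is forced to overshoot.

We begin the proofs with the shape of the posterior. From now on $h\ge2$. We write $X\lesssim Y$, or $X=O(Y)$, for a bound whose constant depends only on $h$, $\lambda$ and the exponents and polynomial degrees involved. We write $X\asymp Y$ for a two-sided bound. After any number of measurements the posterior density is
\begin{equation}
\pi(v)\propto(1-r^2)^{-\lambda}\prod_i(1+m_i\cdot v),
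\label{post}
\end{equation}
where $m_i$ is the $i$th axis multiplied by its outcome $\pm1$. Let $\av{\cdots}$ be the posterior average and $\|g\|_p=\av{|g|^p}^{1/p}$. Define
\[
\mu=\av v,\quad x=v-\mu,\quad\Sigma=\av{xx^T},\quad w_i=\frac{m_i}{1+m_i\cdot\mu},
\]
\[
\ell=\sum_iw_i,\qquad H=\sum_iw_iw_i^T,\qquad\Omega=\sum_i\frac{(w_i\cdot x)^2}{1+w_i\cdot x}.
\]
The following facts hold for every $\lambda<1$, uniformly over all finite lists of unit vectors $m_i$.

(a)~{\em If $g$ is a polynomial and $0<p<\infty$, then $\|g\|_p$ is comparable to the Euclidean norm of the coefficients of $g$ in the variable $\Sigma^{-1/2}x$. In particular, $\|g\|_p\asymp\|g\|_2$ and $|g(\mu)|\lesssim\|g\|_p$.}

(b)~{\em If $\phi\not\equiv0$ is concave and nonnegative on $\cal B$, and $0<p<1-\max(\lambda,0)$, then $\av{\phi^{-p}}\lesssim\av\phi^{-p}$.}

(c)~{\em One has $\|\ell\cdot x\|_2\lesssim1$, and $\|\Omega\|_q\lesssim1$ for some $q\in(1,2)$ depending only on $\lambda$.}

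To prove them, let $\pi_0$ be the density~(\ref{post}) with $\lambda=0$. It is log-concave. Choose affine coordinates $z$ in which it has mean zero and unit covariance. Every such log-concave density on ${\mathbb R}^3$ satisfies $\pi_0(z)\ge c_0$ for $|z|\le c_0$, and $\pi_0(z)\le C_0e^{-c_0|z|}$ everywhere, with absolute constants~\cite{logconcave}.

Normalize $\phi$ to be $1$ at $z=0$. On a ray that leaves $\cal B$ at distance $T\ge c_0$, concavity gives $1-|z|/T\le\phi\le1+|z|/c_0$. Integration along rays then shows that
\begin{equation}
\int_{\cal B}\phi^{-p}e^{-\varepsilon|z|}\,d^3z\le C(p,\varepsilon)\qquad\text{for all real $p<1$ and $\varepsilon>0$}.
\label{rays}
\end{equation}
Apply these bounds to $\phi\propto1-r^2$. They show that $\pi\gtrsim1$ on the ball $|z|\le c_0/2$, and that each moment of $|z|$ under $\pi$ is bounded. Hence $\|g\|_p$ is comparable to the norm of the coefficients of $g$ in the variable $z$. In particular, $\bar z=\av z$ is bounded and the covariance of $z$ under $\pi$ is comparable to $\openone$. We may therefore replace $z$ by $\Sigma^{-1/2}x$, which proves~(a). Fact~(b) follows from~(\ref{rays}), H\"older's inequality and $\av\phi\lesssim1$.

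For~(c), write $\pi_0(z)=\pi_0(0)\prod_i(1+\alpha_i\cdot z)$. The product is bounded below on $|z|\le c_0$. Since it is at most $\exp(\sum_i\alpha_i\cdot z)$, we get $|\sum_i\alpha_i|\lesssim1$. Multiplying its values at $z$ and $-z$, we get $\sum_i|\alpha_i|^2\lesssim1$. Now
\[
w_i\cdot x=\frac{\alpha_i\cdot(z-\bar z)}{1+\alpha_i\cdot\bar z},\qquad
1+\alpha_i\cdot\bar z=\|1+\alpha_i\cdot z\|_1\gtrsim1,
\]
and $\alpha_i/(1+\alpha_i\cdot\bar z)=\alpha_i+O(|\alpha_i|^2)$. Thus $\|\ell\cdot x\|_2\lesssim1$ and $\sum_i\|w_i\cdot x\|_2^2\lesssim1$.

Put $\phi_i=1+w_i\cdot x$, and let $\av{\cdots}_{(i)}$ be the average with the $i$th factor omitted from~(\ref{post}). By~(a), $1=\av{\phi_i}=\av{\phi_i^2}_{(i)}/\av{\phi_i}_{(i)}\lesssim\av{\phi_i}_{(i)}$. For $p$ as in~(b), it follows that $\av{\phi_i^{-1-p}}=\av{\phi_i^{-p}}_{(i)}/\av{\phi_i}_{(i)}\lesssim1$. If $1<q<1+p$, H\"older's inequality and~(a) give $\|(w_i\cdot x)^2/\phi_i\|_q\lesssim\|w_i\cdot x\|_2^2$. Summing over $i$ proves~(c).

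To keep track of nearly pure states, we introduce
\[
\beta=\sqrt{1-|\mu|^2},\qquad K=\openone-\mu\mu^T,\qquad|e|_K=\sqrt{e^TKe},\qquad\psi=1-\mu\cdot v .
\]
Clearly $\beta|e|\le|e|_K\le|e|$ and $\Sigma\le K$. We also have
\begin{equation}
\psi\ge\beta^2/2,\quad|\mu\cdot x|\le\psi,\quad|x|^2\le2\psi,\quad
\|\psi\|_p\asymp\|1-r^2\|_p\asymp\beta^2,\quad
\frac{|m|_K}{1+m\cdot\mu}\le\frac2\beta\ \ (|m|\le1).
\label{geom}
\end{equation}
The first three relations follow from $\psi\ge1-|\mu|$, $\mu\cdot x=\beta^2-\psi$ and $r,|\mu|\le1$. The fourth follows from~(a), since both polynomials are nonnegative, equal $\beta^2$ at $\mu$, and have mean at most $\beta^2$. In the last, the square of the left side is at most $(1-m\cdot\mu)/(1+m\cdot\mu)$.

The next estimate replaces the Gaussian approximation, which is not available near the boundary. Let $\kappa=q/(q-1)$. {\em If $g$ is bounded, locally Lipschitz in the open ball, and satisfies $\av g=0$ and $\av{|\nabla g|}<\infty$, then}
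\begin{equation}
\big|H\av{gx}-\av{\nabla g}\big|_K\lesssim\beta^{-1}\big(\|g\|_\kappa+\av{|x\cdot\nabla g|}\big).
\label{stein}
\end{equation}
We prove it by an integration by parts in the manner of Stein~\cite{stein}, along a vector field tangent to the sphere of pure states. Fix $e$ with $e^TK^{-1}e=1$, so that $|e\cdot y|\le|y|_K$ for all vectors $y$. Set $\chi=e\cdot v/\psi$ and $X=e-\chi x$. Then $X\cdot v=(1-r^2)\chi$, so the flux of $g\pi X$ through the sphere of radius $r$ vanishes as $r\to1$. Hence
\[
\av{X\cdot\nabla g}+\av{g\,(\nabla\cdot X+X\cdot\nabla\ln\pi)}=0 .
\]
Direct differentiation gives
\[
\nabla\cdot X=-3\chi-\frac{e\cdot x+\chi\,\mu\cdot x}{\psi},
\]
\[
X\cdot\nabla\ln\pi=2\lambda\chi+e\cdot\ell-e^THx+\sum_i(e\cdot w_i)\frac{(w_i\cdot x)^2}{1+w_i\cdot x}-\chi\,(\ell\cdot x-\Omega).
\]
By~(\ref{geom}), each of $\chi$, $e\cdot w_i$ and $\nabla\cdot X$ is $O(1/\beta)$. The constant $e\cdot\ell$ drops out because $\av g=0$. We are left with
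\[
\big|e\cdot(H\av{gx}-\av{\nabla g})\big|\lesssim\beta^{-1}\av{|x\cdot\nabla g|+|g|(1+|\ell\cdot x|+\Omega)} .
\]
Now~(c), H\"older's inequality and a maximization over $e$ give~(\ref{stein}).

Taking $g=e\cdot x$ in~(\ref{stein}), with $e$ now arbitrary, gives $|H\Sigma e-e|\lesssim\beta^{-2}(e^T\Sigma e)^{1/2}$. After $n\ge1$ steps the operator norm of $H$ is at most $4hn/\beta^4$. Therefore
\begin{equation}
\|\Sigma^{1/2}H\Sigma^{1/2}-\openone\|\lesssim\beta^{-2}\|\Sigma\|^{1/2},\qquad
\|\Sigma^{-1}\|\lesssim n/\beta^4,
\label{HS}
\end{equation}
where the second bound comes from taking $e$ to be an eigenvector of $\Sigma$.

We now turn to the fidelity, and assume $\lambda<1/2$ until further notice. Write $r=\sin\theta$, $R=\sin\hat\theta$ and $u=(\cos\theta,\sin\theta)$, so that $f=\cos(\theta-\hat\theta)$. The Bayes estimate $\hat\theta$ is the polar angle of $\av u$, and the posterior infidelity is $\Delta=1-|\av u|$. Put
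\[
s=\sin(\theta-\hat\theta),\qquad\omega=\sin(\theta+\hat\theta),\qquad
Z=\frac1{\sin\hat\theta\cos\hat\theta},\qquad a=\av{sx}.
\]
Then $\av s=0$, $s^2/2\le1-f\le s^2$ and $r^2-R^2=s\omega$.

Since $1/\sqrt2\le|\av u|\le1$, fact~(a) applied to $r^2$ and $1-r^2$ gives $\|r\|_p\asymp R$ and $\|\cos\theta\|_p\asymp\cos\hat\theta\asymp\beta$. Also $2\omega\ge\sin2\theta+\sin2\hat\theta$ and $\omega\le\min(r+R,\cos\theta+\cos\hat\theta)$. Thus
\begin{equation}
\omega\ge1/Z,\qquad\|\omega\|_2\lesssim1/Z\asymp\min(R,\beta),\qquad
1\le Z\le\av{1/r+1/\cos\theta},
\label{Z}
\end{equation}
where the last bound uses $Z\le1/R+1/\cos\hat\theta$ and Jensen's inequality. It follows that $\|s\|_p\le Z\|r^2-R^2\|_p\lesssim Z\|s\omega\|_1\lesssim\|s\|_2$. Moreover, in the variable $\Sigma^{-1/2}x$ the quadratic part of $r^2-R^2$ has matrix $\Sigma$. Using~(a) again, we conclude that
\begin{equation}
\|s\|_p\lesssim\sqrt\Delta,\qquad\tr\Sigma\lesssim\sqrt\Delta .
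\label{mom}
\end{equation}

We will need a bound on the coefficient $c=\Sigma^{-1}a$ of the linear regression of $s$ on $x$, namely
\begin{equation}
|c|_K\lesssim1 .
\label{reg}
\end{equation}
With $\hat v=v/r$ we have $\nabla s=\hat v\cos(\theta-\hat\theta)/\cos\theta$. Note that $|\hat v|_K^2\le2(1-|\mu\cdot\hat v|)\le2\psi$. Also $x\cdot\hat v=(1-\mu\cdot\hat v)-(1-r)$ is a difference of two numbers in $[0,2\psi]$. Because $\lambda<1/2$, fact~(b) gives $\|1/\cos\theta\|_p\lesssim1/\beta$ for some $p>1$. Hence $\av{|\nabla s|_K}\lesssim1$ and $\av{|x\cdot\nabla s|}\lesssim\beta$. Finally, $|s|\le\cos\theta+\cos\hat\theta$ gives $\|s\|_\kappa\lesssim\beta$, and $\|c\cdot x\|_\kappa\lesssim\|c\cdot x\|_2\le\|s\|_2$. Apply~(\ref{stein}) to $g=s-c\cdot x$, for which $\av{gx}=0$. This proves~(\ref{reg}).

Let $G(m)$ be the expected decrease of $\Delta$ in one step along $m$, and let $G=\max_mG(m)$ be the gain of the greedy step. Primes will denote quantities after the step, and $\overline{(\cdots)}$ the average over its outcomes $\xi\in\{\pm1\}^h$. The component of $\av u'$ orthogonal to $\hat u=\av u/|\av u|$ is $\av s'$, where $s$ still refers to the old estimate. So $G(m)$ is the average of $|\av u'|-\hat u\cdot\av u'=(\av s')^2/(|\av u'|+\hat u\cdot\av u')$, and
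\begin{equation}
\tfrac12\,\overline{(\av s')^2}\le G(m)\le\sqrt2\;\overline{(\av s')^2}.
\label{gain0}
\end{equation}

Put $\hat m=m/|m|_K$ and $y=\hat m\cdot x$. The probability of $\xi$ in the state $v$ is
\[
P_v(\xi)=P_\mu(\xi)\prod_{j=1}^h(1+\zeta_jy),\qquad\zeta_j=\frac{\xi_j|m|_K}{1+\xi_j\,m\cdot\mu}.
\]
Under $P_\mu$ the $\zeta_j$ are independent, with mean zero and variance one. Fact~(a) and H\"older's inequality give $\av{P_v(\xi)}\asymp P_\mu(\xi)$. Inserting this in $\overline{(\av s')^2}=\sum_\xi\av{sP_v(\xi)}^2/\av{P_v(\xi)}$ and expanding the product, we find
\begin{equation}
G(m)\asymp\sum_{k=1}^h\av{sy^k}^2,\qquad\text{and so}\qquad
|\av{s\,(e\cdot x)^k}|\lesssim\sqrt G\,|e|_K^k\quad(e\in{\mathbb R}^3,\ 1\le k\le h).
\label{gain}
\end{equation}
The second copy matters because it supplies the term $k=2$, and $r^2$ is quadratic in $v$. Indeed,
\begin{equation}
\av{s^2\omega}=\av{sr^2}=2\mu\cdot a+\av{s|x|^2},
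\label{split}
\end{equation}
and~(\ref{gain}) bounds the right side by $O(\sqrt G)$. With $\omega\ge1/Z$ we obtain
\begin{equation}
\Delta\lesssim Z\sqrt G .
\label{DG}
\end{equation}

We can now prove~({\em i}). In view of~(\ref{DG}), the task is to show that $\sqrt G$ cannot remain much larger than $1/n$ during $n$ steps. We use a regularized form of the log-determinant potential of adaptive regression~\cite{laiwei}. For $\tau>0$ let
\[
\Pi=\big[\Sigma^{-1}+(\tau K)^{-1}\big]^{-1},\qquad
\Psi=-\ln\det(\Pi/\tau)=\ln\det(K^{-1}+\tau\Sigma^{-1})\ge0 .
\]
The matrix $\Pi$ is a parallel sum~\cite{anderson}. It satisfies
\begin{equation}
e^T\Pi e=\min_{e_0+e_1=e}\big(e_0^T\Sigma e_0+\tau|e_1|_K^2\big),
\label{par}
\end{equation}
and the minimum is at $e_0=\Sigma^{-1}\Pi e$.

In one step, the averages of both $\Sigma$ and $K$ decrease by the covariance matrix of $\mu'$. This matrix is at least $\Sigma\hat m\hat m^T\Sigma$, because $\xi_1$ has variance $|m|_K^2$ and covariance $\Sigma m$ with $\mu'$. Using the old minimizer in the formula~(\ref{par}) for $\Pi'$, we get $\overline{\Pi'}\le\Pi-\Pi\hat m\hat m^T\Pi$. By the concavity of $\ln\det$,
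\begin{equation}
\overline{\Psi'}-\Psi\ge\hat m^T\Pi\hat m\ge0 .
\label{drift}
\end{equation}

{\em If $m$ is the greedy axis and $\sqrt G\ge\tau$, then $\hat m^T\Pi\hat m\gtrsim\tau$.} To see this, suppose that $\hat m^T\Pi\hat m=\varepsilon^2\tau$ with $\varepsilon\le1$. By~(\ref{par}) we can write $y=y_0+y_1$, where $y_j=e_j\cdot x$, $\|y_0\|_2\le\varepsilon G^{1/4}$ and $|e_1|_K\le\varepsilon$. By~(\ref{gain}), $|\av{sy_1^k}|\lesssim\varepsilon\sqrt G$ for $1\le k\le h$. We claim the same bound for $\av{s(y^k-y_1^k)}$.

For $k=1$, Eqs.~(\ref{reg}) and~(\ref{gain}) give $c^T\Sigma c=c\cdot a\lesssim\sqrt G$. Hence
\[
|\av{sy_0}|=|e_0^T\Sigma c|\le\|y_0\|_2\,(c^T\Sigma c)^{1/2}\lesssim\varepsilon\sqrt G .
\]
For $k\ge2$, let $\delta=\max_{|e|_K=1}\|e\cdot x\|_2\le1$. We have $\delta^2\le\tr(K^{-1}\Sigma)=\av{|x|^2}+\av{(\mu\cdot x)^2}/\beta^2$. This is $O(\beta^2)$ by~(\ref{geom}), and it is also at most $\av{r^2}/\beta^2\lesssim R^2/\beta^2$. The geometric mean of these two bounds is $R$, so $\delta^2\lesssim\min(R,\beta)\lesssim1/Z$. Then~(\ref{DG}) gives $\delta\|s\|_2\lesssim G^{1/4}$. By H\"older's inequality and~(a),
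\[
|\av{s(y^k-y_1^k)}|\lesssim\|s\|_2\|y_0\|_2\,\delta^{k-1}\lesssim\varepsilon\sqrt G .
\]
Altogether, (\ref{gain}) yields $G=G(m)\lesssim\varepsilon^2G$. Thus $\varepsilon\gtrsim1$, as asserted.

From here on a subscript $n$ or $t$ indicates the number of completed steps. Fix $n\ge1$ and $A\ge2$, set $\tau=A/n$, and let $T_A$ be the first $t$ with $\sqrt{G_t}<\tau$. By~(\ref{drift}), $\Psi_t$ is a nonnegative submartingale. Let $\Lambda$ be the sum of its conditional expected increments over the first $n$ steps. We have just shown that $\Lambda\gtrsim A$ on the event $T_A\ge n$.

For any nonnegative submartingale, Garsia's inequality~\cite{mart} states that $\E\Lambda^p\le p^p\,\E\Psi_n^p$ for $p\ge1$. By~(\ref{HS}), $\Psi_n\lesssim\ln A+\ln\beta_n^{-2}$. By Jensen's inequality, $\ln\beta_n^{-2}\le\av{-\ln(1-r^2)}_n$, and each moment of this quantity is bounded uniformly in $n$. Hence
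\begin{equation}
\Pr(T_A\ge n)\lesssim\Big(\frac{\ln A}A\Big)^p\qquad\text{for every }p\ge1 .
\label{tail}
\end{equation}

Since $\lambda<1/2$, there is a $p_1>1$ with $\E(1/r+1/\cos\theta)^{p_1}<\infty$. On the event $T=T_A<n$, the Bayes estimate at step $n$ is at least as good as the one from step $T$, so $\Delta_n\le\av{s_T^2}_n$. Jensen's inequality and Eqs.~(\ref{mom}), (\ref{DG}) and~(\ref{Z}) give
\[
\E\big[\Delta_n^{p_1};T<n\big]\le\E\big[|s_T|^{2p_1};T<n\big]
\lesssim\E\big[(Z_T\sqrt{G_T})^{p_1};T<n\big]\lesssim(A/n)^{p_1}.
\]
Split the probability space according to the least $j\ge1$ with $T_{2^j}<n$. For $1<p_0<p_1$ and $j\ge2$, H\"older's inequality bounds the $j$th contribution to $\E(n\Delta_n)^{p_0}$ by a constant times $2^{jp_0}\Pr(T_{2^{j-1}}\ge n)^{1-p_0/p_1}$. This is summable by~(\ref{tail}), and the contribution of $j=1$ is bounded. Therefore
\begin{equation}
\sup_n\E(n\Delta_n)^{p_0}\lesssim1\qquad\text{for some }p_0>1 .
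\label{UI}
\end{equation}
As $1-F_{hn}=\E\Delta_n$, this proves~({\em i}).

We come to the overshoot. Equations~(\ref{UI}) and~(\ref{mom}), together with~(a) and $\E G_t=\E\Delta_t-\E\Delta_{t+1}$, give
\begin{equation}
\E\tr\Sigma_n\lesssim n^{-1/2},\qquad\E|v-\mu_n|^4\lesssim n^{-1},\qquad\sum_{t\ge n}\E G_t\lesssim n^{-1}.
\label{border}
\end{equation}
The first bound is the borderline described earlier. {\em We will improve it, on logarithmic average, to}
\begin{equation}
\sum_{n\le M}\frac1n\,\big(\sqrt n\;\E\tr\Sigma_n\big)=o(\ln M).
\label{over}
\end{equation}
The idea is that the martingale $\mu_t$ must move if $\tr\Sigma_t$ is to decrease on average. We will see that, between times of small gain, it can hardly move unless the accumulated information grows by a very large factor. The determinant of the information matrix grows only polynomially, so this can happen only at a small fraction of the scales.

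We need two preparations. The first is that a small gain makes the vector $b=\Sigma\mu$ small. Since $\omega=\sin2\hat\theta+O(|s|)$,
\[
2b+\av{|x|^2x}=\av{r^2x}=\av{s\omega x}=a\sin2\hat\theta+O(\Delta).
\]
Write $\av{|x|^2x}=\Sigma\tilde c$. Applying~(\ref{stein}) to $g=|x|^2-\tr\Sigma-\tilde c\cdot x$ gives $|\tilde c|\lesssim\beta^{-2}\tr\Sigma$, and so $|\Sigma\tilde c|\lesssim\beta^{-2}\Delta$ by~(\ref{mom}). Using $|a|\lesssim\sqrt G$ and~(\ref{DG}), we obtain
\begin{equation}
|b_t|\lesssim W\sqrt{G_t},\qquad W=\sup_tZ_t\beta_t^{-2}.
\label{b}
\end{equation}
The variable $W$ is finite almost surely. Indeed, $Z_t$ is dominated by the nonnegative martingale in~(\ref{Z}), and by~(\ref{border}) the bounded martingale $\mu_t$ converges to $v$, where $|v|<1$.

The second preparation is a monotone substitute for $\Sigma_t$. With $v$ the true Bloch vector, let
\[
Q_t=\Big[\openone+\sum_{i\le ht}\frac{m_im_i^T}{(1+m_i\cdot v)^2}\Big]^{-1},\qquad\text{so that}\qquad
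0\le Q_{t+1}^{-1}-Q_t^{-1}\le\frac h{(1-r)^2}\openone .
\]
We write $O_P$ and $o_P$ for orders in probability. As $t\to\infty$ we have $\Sigma_t=o_P(1)$, and $(1+m\cdot\mu_t)/(1+m\cdot v)\to1$ uniformly over unit vectors $m$. Hence~(\ref{HS}) implies, in the sense of quadratic forms,
\begin{equation}
Q_t=[1+o_P(1)]\,\Sigma_t .
\label{Q}
\end{equation}

Fix an integer $L\ge3$ and numbers $B>1$ and $0<\eta<1$. We first choose a deterministic grid of times at which the gain is likely to be small. Summing a geometric series and using~(\ref{border}), we have
\[
\sum_{d=1,2,4,\dots}\frac1d\sum_{t\ge n}\Pr\Big(G_t>\frac\eta{nd}\Big)\le\frac{2n}\eta\sum_{t\ge n}\E G_t\le\frac C\eta .
\]
Let $n$ be large. Among the $\lceil C/\eta^2\rceil$ largest powers of two not exceeding $n$, there is a $d$ whose term on the left is at most $\eta$. That term is an average over the $d$ residue classes modulo $d$, so for one class the sum of the probabilities is at most $\eta$. Let $t_0<\dots<t_J$ be the members of this class in $[n,Ln]$. Then $t_0<2n$ and $t_J>(L-1)n$. Both $n/d$ and $J$ are bounded independently of $n$. The event
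\[
{\cal A}=\{G_{t_j}\le\eta/(nd)\ \text{for all }j\}
\]
has probability at least $1-\eta$.

Abbreviate the subscript $t_j$ to $[j]$, and put
\[
\nu_j=\mu_{[j+1]}-\mu_{[j]},\qquad D_j=Q_{[j]}-Q_{[j+1]}\ge0 .
\]
We work on $\cal A$ and let $n\to\infty$ with $L$, $B$ and $\eta$ fixed. By~(\ref{b}), $b_{[j]}=O_P(1/n)$. By~(\ref{Q}) and~(\ref{border}), $\|Q_{[j]}\|=O_P(n^{-1/2})$ and
\begin{equation}
\mu_{[j]}^TQ_{[j+1]}\mu_{[j]}\le\mu_{[j]}^TQ_{[j]}\mu_{[j]}=\mu_{[j]}\cdot b_{[j]}+o_P(1/n)=O_P(1/n).
\label{long}
\end{equation}
If $-\varepsilon Q\le\Sigma-Q\le\varepsilon Q$, then $|(\Sigma-Q)\mu|^2\le\varepsilon^2\|Q\|\,\mu^TQ\mu$. So $\Sigma_{[i]}\mu_{[j]}=Q_{[i]}\mu_{[j]}+o_P(n^{-3/4})$ for $i=j$ and $i=j+1$. Consequently,
\begin{equation}
\Sigma_{[j+1]}\nu_j=b_{[j+1]}-b_{[j]}+(\Sigma_{[j]}-\Sigma_{[j+1]})\mu_{[j]}=D_j\mu_{[j]}+o_P(n^{-3/4}).
\label{incr}
\end{equation}

To bound the right side, use the inequality $\mu^TQ\mu\ge2\mu\cdot b-b^TQ^{-1}b$, which holds for any $Q>0$ and any two vectors. By~(\ref{Q}), $b_{[j]}^TQ_{[j]}^{-1}b_{[j]}=\mu_{[j]}\cdot b_{[j]}+o_P(1/n)$. Hence
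\[
\mu_{[j]}^TQ_{[j+1]}\mu_{[j]}\ge\mu_{[j]}\cdot b_{[j]}-\frac{hd\,|b_{[j]}|^2}{(1-r)^2}-o_P(1/n).
\]
Subtract this from the equality in~(\ref{long}), and use~(\ref{b}) and the definition of $\cal A$. The result is
\[
\mu_{[j]}^TD_j\mu_{[j]}\lesssim\frac{\eta W^2}{n(1-r)^2}+o_P(1/n).
\]
Now $|D_j\mu_{[j]}|^2\le(\tr D_j)\,\mu_{[j]}^TD_j\mu_{[j]}$, and the traces telescope to at most $\tr Q_{[0]}$. Therefore~(\ref{incr}) gives
\begin{equation}
n^{3/2}\sum_j|\Sigma_{[j+1]}\nu_j|^2\lesssim\eta\,\frac{W^2}{(1-r)^2}\,\sqrt n\,\tr\Sigma_{[0]}+o_P(1).
\label{frozen}
\end{equation}

So either the increments $\nu_j$ are small, or $\Sigma$ has collapsed in some direction. The second possibility is covered by the event
\[
{\cal J}_n=\{\det Q_n>B\det Q_{Ln}\}.
\]
Outside ${\cal J}_n$, the monotonicity of $Q_t$ gives $Q_{Ln}\ge Q_n/B$. By~(\ref{Q}), we then have $\Sigma_{[j+1]}^{-1}\le2B\,\Sigma_{[0]}^{-1}$ for all $j$, except on an event of vanishing probability. H\"older's inequality, applied in the eigenbases of the matrices $\Sigma_{[j+1]}$, reads
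\[
V_n\equiv\sqrt n\sum_j|\nu_j|^2\le\Big(n^{3/2}\sum_j|\Sigma_{[j+1]}\nu_j|^2\Big)^{1/3}\Big(\sum_j\nu_j^T\Sigma_{[j+1]}^{-1}\nu_j\Big)^{2/3}.
\]
The $\nu_j$ are martingale increments, so $\E\sum_j\nu_j^T\Sigma_{[0]}^{-1}\nu_j\le3$. Combining this with~(\ref{frozen}) and~(\ref{border}), we find
\[
V_n\le\eta^{1/3}B^{2/3}U_n+o_P(1)\qquad\text{on }{\cal A}\setminus{\cal J}_n,
\]
where the variables $U_n$ are bounded in probability uniformly in both $n$ and $\eta$. Given $L$ and $B$, we can thus choose $\eta$ so small that $\Pr(V_n>L^{-1/2})\le\Pr({\cal J}_n)+1/L$ for all large $n$.

Burkholder's inequality~\cite{mart} bounds $\E(\sum_j|\nu_j|^2)^2$ by an absolute constant times $\E|\sum_j\nu_j|^4$. By~(\ref{border}), $\E V_n^2\lesssim1$, with a constant independent of $L$, $B$ and $\eta$. The Schwarz inequality then gives $\E V_n\lesssim L^{-1/2}+\Pr({\cal J}_n)^{1/2}$. On the other hand,
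\[
\E V_n=\sqrt n\,\big(\E\tr\Sigma_{[0]}-\E\tr\Sigma_{[J]}\big)\ge\sqrt n\;\E\tr\Sigma_{2n}-O(L^{-1/2}),
\]
because $\E\tr\Sigma_t$ is nonincreasing and obeys~(\ref{border}). We have shown that, for all sufficiently large $n$ depending on $L$ and $B$,
\begin{equation}
\sqrt n\;\E\tr\Sigma_{2n}\lesssim L^{-1/2}+\Pr({\cal J}_n)^{1/2}.
\label{dich}
\end{equation}

It remains to count the events ${\cal J}_n$. The sequence $\ln\det Q_t^{-1}$ starts at zero and is nondecreasing. Its mean is at most $3\ln t+O(1)$, since $\ln(1-r)$ is integrable. Its increment from $t$ to $t+1$ belongs to the window $[n,Ln]$ only if $t/L<n\le t$, and these values of $n$ have $\sum1/n\le1+\ln L$. By Markov's inequality,
\[
\sum_{n\le M}\frac{\Pr({\cal J}_n)}n\le\frac{1+\ln L}{\ln B}\,\big[3\ln(LM)+O(1)\big].
\]
Sum~(\ref{dich}) with weights $1/(n\ln M)$ and apply the Schwarz inequality. The upper limit as $M\to\infty$ is $O(L^{-1/2}+\sqrt{\ln L/\ln B})$. Let $B\to\infty$ and then $L\to\infty$. This proves~(\ref{over}), the odd indices being covered by the monotonicity of $\E\tr\Sigma_t$.

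We are ready to prove~({\em ii}). The greedy axis is at least as good as $m=\mu/|\mu|$. For that axis, the mean of the $h$ outcomes has covariance $m\cdot a$ with $\av s'$, and variance $[\beta^2+(h-1)m^T\Sigma m]/h$. By~(\ref{gain0}) and the Schwarz inequality,
\begin{equation}
|\mu\cdot a|\le|\mu|\sqrt{\beta^2+h\tr\Sigma}\;\sqrt{2G/h},
\label{lin}
\end{equation}
which also holds trivially if $\mu=0$. By~(\ref{mom}) and~(a), the left side of~(\ref{split}) is $2\Delta\sin2\hat\theta+O(\Delta^{3/2})$, and its last term is $O(\sqrt\Delta\,\tr\Sigma)$. Thus
\[
\Delta\sin2\hat\theta\le2|\mu|\sqrt{\beta^2+h\tr\Sigma}\;\sqrt{\frac G{2h}}+O\big(\sqrt\Delta\,\tr\Sigma+\Delta^{3/2}\big).
\]
As $n\to\infty$, both $\sin2\hat\theta$ and $2|\mu|\sqrt{\beta^2+h\tr\Sigma}$ tend in probability to $\sin2\theta>0$. Since $\Delta_n=O_P(1/n)$, we get
\begin{equation}
Y_n\equiv n\max\Big\{\Delta_n-\sqrt{\frac{G_n}{2h}},\,0\Big\}\le O_P(1)\,\sqrt n\,\tr\Sigma_n+o_P(1).
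\label{Y}
\end{equation}

A nonnegative sequence $\varepsilon_n$ with $\sum_{n\le M}\varepsilon_n/n=o(\ln M)$ tends to zero outside a negligible set, by Markov's inequality and a diagonal argument. Hence~(\ref{over}) shows that $Y_n\to0$ in probability outside such a set. Since $Y_n\le n\Delta_n$, Eq.~(\ref{UI}) makes the $Y_n$ uniformly integrable. It follows that $\sum_{n\le M}\E Y_n/n=o(\ln M)$.

Let $S_M=\sum_{n=1}^M\E\Delta_n$. Summation by parts gives $\sum_{n\le M}n\,\E G_n\le S_M$. By the definition of $Y_n$ and the Schwarz inequality,
\begin{equation}
S_M\le\sum_{n\le M}\sqrt{\frac{\E G_n}{2h}}+o(\ln M)\le\sqrt{\frac{S_M(1+\ln M)}{2h}}+o(\ln M).
\label{close}
\end{equation}
So $S_M\le[1/(2h)+o(1)]\ln M$. Each step accounts for $h$ values of $N$, and this gives the upper bound in~(\ref{cumul}). The lower bound follows from~(\ref{joint}). By~(\ref{joint}) again, the negative part of $N(1-F_N)-1/2$ tends to zero. Its absolute value therefore has vanishing logarithmic average, and~(\ref{main}) follows.

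Let us finally change the figure of merit and prove~({\em iii}). For the mean square error we redefine
\[
R=\av r,\qquad s=r-R,\qquad\omega=r+R,\qquad Z=1/R,\qquad\Delta=\av{s^2}.
\]
Again $\av s=0$ and $r^2-R^2=s\omega$. In place of~(\ref{Z}) we have $\omega\ge1/Z$, $\|\omega\|_2\lesssim1/Z$, $\min(R,\beta)\le1/Z$ and $1\le Z\le\av{1/r}$. In place of~(\ref{gain0}) we have the equality $G(m)=\overline{(\av s')^2}$. The identity $\omega=2R+s$ replaces $\omega=\sin2\hat\theta+O(|s|)$.

The assumption $\lambda<1/2$ was used twice, and both uses disappear. In the proof of~(\ref{reg}) we now have $\nabla s=\hat v$. Thus $|\nabla s|_K\le1$, while $\av{|x\cdot\nabla s|}$ and $\|s\|_\kappa$ are $O(\sqrt{\tr\Sigma})=O(\beta)$. In the proof of~(\ref{UI}) we need only $\E r^{-2}<\infty$, which holds for all $\lambda<1$. The derivations of~(\ref{UI}) and~(\ref{over}) are otherwise unchanged.

Equation~(\ref{lin}) now holds with $G$ in place of $2G$, and the left side of~(\ref{split}) is $2R\Delta+O(\Delta^{3/2})$. So~(\ref{Y}) holds with $\av{1-r^2}_nG_n/h$ in place of $G_n/(2h)$. The Schwarz inequality gives $\E(\av{1-r^2}_nG_n)^{1/2}\le(\gamma\,\E G_n)^{1/2}$. Hence~(\ref{close}) holds with $\gamma/h$ in place of $1/(2h)$, and we conclude as before that $N\,{\rm MSE}_N\to\gamma$ outside a negligible set.

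For~(\ref{allN}) we estimate the last term of~(\ref{split}) by the gain itself. Consider a step along the $i$th coordinate axis, and the average of $(\xi_j-\av{v_i})(\xi_k-\av{v_i})$ over the pairs $j<k$. This statistic has covariance $\av{sx_i^2}$ with $\av s'$, and second moment at most $2/[h(h-1)]+O(\tr\Sigma)$. Summing over the three axes,
\[
|\av{s|x|^2}|\le[3+o_P(1)]\sqrt{\frac{2G}{h(h-1)}} .
\]
Let $k(r)$ be the function in parentheses in~(\ref{allN}). By martingale convergence $\av k_n\to k(r)$, so~(\ref{split}) gives $\Delta_n\le\av k_n\sqrt{G_n/h}+o_P(1/n)$. By~(\ref{UI}) and the Schwarz inequality, $\E\Delta_n\le(\gamma_h\E G_n/h)^{1/2}+o(1/n)$. Since $n\,\E\Delta_n$ is bounded below by~(\ref{joint}),
\[
\frac1{\E\Delta_{n+1}}-\frac1{\E\Delta_n}\ge\frac{\E G_n}{(\E\Delta_n)^2}\ge\frac h{\gamma_h}-o(1).
\]
Summing over $n$ proves~(\ref{allN}) and completes the proof of~({\em iii}).

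To conclude, the failure of greedy purity estimation found in~\cite{bagan} is specific to a horizon of one copy. With two copies per axis, a protocol that never plans beyond its current step has an error of order $1/N$ for all $N$, and matches the best joint measurement to leading order outside a set of logarithmic density zero. We have shown this for the priors~(\ref{prior}), with $\lambda<1/2$ for the fidelity and $\lambda<1$ for the mean square error. The case $\lambda=0$ applies to the entanglement of a Haar-random pure two-qubit state, measured greedily by one party.

Two questions remain open. We do not know whether the negligible set can be removed: our argument shows that the scales at which the direction is poorly known are rare, but it does not locate them. We also have no result for the fidelity when $\lambda\ge1/2$. The Bures prior lies exactly where the weight $(1-r^2)^{-1/2}$ in~(\ref{Z}) ceases to be integrable, and it would be interesting to know whether any fixed horizon suffices there.

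\begin{thebibliography}{99}
\bibitem{greedy} D.~G.~Fischer, S.~H.~Kienle and M.~Freyberger, Phys. Rev. A {\bf 61}, 032306 (2000); Th.~Hannemann {\em et al.}, {\em ibid.} {\bf 65}, 050303 (2002); E.~Bagan, A.~Monras and R.~Mu\~noz-Tapia, {\em ibid.} {\bf 71}, 062318 (2005).
\bibitem{acin} A.~Ac\'{\i}n, R.~Tarrach and G.~Vidal, Phys. Rev. A {\bf 61}, 062307 (2000).
\bibitem{bagan} E.~Bagan, M.~A.~Ballester, R.~Mu\~noz-Tapia and O.~Romero-Isart, Phys. Rev. Lett. {\bf 95}, 110504 (2005), quant-ph/0509087; longer version, quant-ph/0505083.
\bibitem{gm} R.~D.~Gill and S.~Massar, Phys. Rev. A {\bf 61}, 042312 (2000).
\bibitem{twostage} M.~A.~Ballester, quant-ph/0506197; A.~Acharya and M.~Gu\c{t}\u{a}, arXiv:1708.04941; J.~Suzuki, Y.~Yang and M.~Hayashi, arXiv:1911.02790.
\bibitem{lee} J.~Lee and C.~Wadhwa, arXiv:2609.40248.
\bibitem{andre} E.~L.~Andr\'e, J.~Bavaresco and M.~Mehboudi, arXiv:2602.09655.
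\bibitem{kujala} L.~Paninski, Neural Comput. {\bf 17}, 1480 (2005); J.~V.~Kujala, Bernoulli {\bf 22}, 615 (2016).
\bibitem{fujiwara} A.~Fujiwara, J. Phys. A {\bf 39}, 12489 (2006).
\bibitem{pazman} A.~P\'azman and L.~Pronzato, Statist. Probab. Lett. {\bf 76}, 1089 (2006).
\bibitem{batch} R.~Radner and J.~E.~Stiglitz, in {\em Bayesian Models in Economic Theory}, edited by M.~Boyer and R.~Kihlstrom (North-Holland, Amsterdam, 1984); P.~I.~Frazier and W.~B.~Powell, Decision Analysis {\bf 7}, 378 (2010).
\bibitem{zycz} K.~\.Zyczkowski and H.-J.~Sommers, J. Phys. A {\bf 34}, 7111 (2001).
\bibitem{vdv} A.~W.~van der Vaart, {\em Asymptotic Statistics} (Cambridge University Press, 1998), Chap.~10.
\bibitem{logconcave} L.~Lov\'asz and S.~Vempala, Random Struct. Algorithms {\bf 30}, 307 (2007); A.~K.~H.~Kim and R.~J.~Samworth, Ann. Statist. {\bf 44}, 2756 (2016).
\bibitem{stein} C.~M.~Stein, Ann. Statist. {\bf 9}, 1135 (1981).
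\bibitem{laiwei} T.~L.~Lai and C.~Z.~Wei, Ann. Statist. {\bf 10}, 154 (1982).
\bibitem{anderson} W.~N.~Anderson and R.~J.~Duffin, J. Math. Anal. Appl. {\bf 26}, 576 (1969).
\bibitem{mart} A.~M.~Garsia, {\em Martingale Inequalities} (Benjamin, Reading, 1973); D.~L.~Burkholder, Ann. Probab. {\bf 1}, 19 (1973).
\end{thebibliography}

\end{document}
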